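# COORDINATION COMPLEXITY OF PRICE-DIRECTIVE DECOMPOSITION WITH ALMOST LINEAR MEMORY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Price-directive decomposition (PDD) methods for convex resource sharing with $M$ coupling constraints face a familiar tradeoff. Potential reduction methods keep about $M$ numbers between iterations, but their iteration bounds grow as a power of $1/\varepsilon$, where $\varepsilon$ is the relative accuracy. Cutting plane methods depend only logarithmically on $1/\varepsilon$, but keep about $M^2$ numbers. Grigoriadis and Khachiyan left open how many iterations are needed as $\varepsilon\to0$ when the coordinator's information is bounded.

This paper shows that almost linear memory does not force a power of $1/\varepsilon$. For every fixed $\delta>0$, a randomized PDD method is given that uses $O(M^{1+\delta}\ln^2(M/\varepsilon))$ bits and keeps one solution per block. For $\varepsilon\le0.01$, it finds an $\varepsilon$-approximate solution with probability at least $0.9$ in
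$$(M+\ln\varepsilon^{-1})^{O((\ln\ln\varepsilon^{-1})^2)}$$
iterations. The method assumes a deterministic block solver of relative accuracy $(\varepsilon/M)^{O(1)}$, and read-only access to a random string that is independent of the instance. The same bounds hold for minimizing a Lipschitz convex function of $M$ variables given by a fixed subgradient oracle. This separates convex minimization from convex feasibility, where a power of $1/\varepsilon$ is known to be necessary when $\delta$ is small.

**KEY WORDS.** Block-angular program, coordination complexity, cutting plane method, memory–query tradeoff, mixed discriminant, oracle complexity, price-directive decomposition, resource sharing

## 1. Introduction.

We study how much a coordinator must remember in order to solve a resource sharing problem to high accuracy by announcing prices. Fast methods store a matrix that describes the shape of the set of good prices. We show that a good approximation of this matrix can be recomputed on demand, through further calls to the block solvers, from a small number of stored vectors.

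**1.1. The problem.** We follow the notation of Grigoriadis and Khachiyan [9]. There are $K$ nonempty compact convex blocks $B^k$ and $M\ge2$ resources. Block $k$ consumes the vector $f^k(x^k)\in\mathbb R^M_+$, whose components are continuous and convex. Write $B=B^1\times\dots\times B^K$,  $f(x)=\sum_kf^k(x^k)$, and $e=(1,\dots,1)$. The problem is
$$(\mathcal P)\qquad \lambda^*=\min\{\lambda\mid f(x)\le\lambda e,\ x\in B\}.$$
For $\varepsilon\in(0,1]$, a point $x\in B$ is *$\varepsilon$-approximate* if $f(x)\le(1+\varepsilon)\lambda^*e$. By the minimax theorem,
$$\lambda^*=\max_{p\in P}g(p),\qquad g(p)=\min_{x\in B}p^Tf(x),$$
where $P=\{p\ge0\mid e^Tp=1\}$ is the set of price vectors.

**1.2. Coordinators with bounded memory.** We consider methods that repeat the following steps.

*Step 1 (Prices).* The coordinator computes $p\in P$ from the contents of its memory.

*Step 2 (Block optimization).* Each block finds $\hat x^k\in B^k$ that minimizes $p^Tf^k$ to within a factor $1+\eta$. The coordinator reads the leading bits of $f(\hat x)$.

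*Step 3 (New iterate).* The coordinator updates its memory and announces $\tau\in[0,1]$. Each block replaces $x^k$ by $(1-\tau)x^k+\tau\hat x^k$.

This is *unrestricted* PDD in the terminology of [9], with one stored solution per block. The number of iterations is the *coordination complexity*. The coordinator's memory is counted in bits and includes its work space.

We make two assumptions throughout. First, the block solver is deterministic, so a repeated price vector receives the same answer. Second, as in [16], the coordinator may read and reread a random string that is independent of the instance and is not charged to its memory. Section 5.3 discusses this string.

We also scale $f$ so that $1\le\lambda^*\le4M$. For $\eta\le1$, one iteration with $p=e/M$ finds either such a scaling or a point with $f(x)=0$.

**1.3. Background.** The logarithmic-potential method of [9] takes $O(M(\varepsilon^{-2}\ln\varepsilon^{-1}+\ln M))$ iterations, and its coordinator keeps only $f(x)$. Later methods of this kind, such as [11] and [18], retain the factor $\varepsilon^{-2}$. Klein and Young [13] proved this factor necessary when $1/\varepsilon$ is small compared with $M$, but their bound does not apply as $\varepsilon\to0$. Vaidya's method [20] takes $O(M\ln(M/\varepsilon))$ iterations and stores $\Omega(M^2)$ numbers. In Section 2.8 of [9], the asymptotics for $\varepsilon\to0$ under a bound on the coordinator's complexity or information is left for future work.

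Woodworth and Srebro [21] asked for the corresponding tradeoff in minimizing a Lipschitz convex function of $d$ variables. Lower bounds [16], [4], [6] (see also [17]) show that subquadratic memory costs a polynomial factor in $d$. On the algorithmic side, the recursive cutting plane method of Blanchard, Zhang and Jaillet [5] uses about $d^2/k$ numbers and $O(d\ln\varepsilon^{-1})^k$ oracle calls. To our knowledge, every published bound for memory $d^{2-\Omega(1)}$ is either a power of $1/\varepsilon$ or exponential in a power of $d$.

For the feasibility problem, where only separating hyperplanes are available, this obstacle is real. Blanchard [3] proved that memory $d^{1+\delta}$ requires $\varepsilon^{-2+O(\delta)}/d^{O(1)}$ calls for a wide range of $\varepsilon$. Yu and Blanchard [22] obtain exponential tradeoffs at high accuracy.

**1.4. Results.** Let $\nu$ be an integer with $1\le\nu\le M$, and put
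$$h=\ln\left(2+\frac{\ln\varepsilon^{-1}}{\ln M}\right).$$
Theorem 2 gives a method that solves $(\mathcal P)$ with probability at least $0.9$ in
$$N=(M+\ln\varepsilon^{-1})^{2^{O(\nu)}h^2}\ \text{ iterations, using }\ 2^{O(\nu)}M^{1+1/\nu}\ln^2(M/\varepsilon)\ \text{ bits.}\tag{1.1}$$
It requires the assumptions of Section 1.2 and a solver accuracy $\eta\le(\varepsilon/M)^{c}$, where $c$ is an absolute constant. Neither bound depends on the number, dimension, or width of the blocks.

For fixed $\nu$, the bound $N$ is quasi-polynomial in $M$ and $\ln\varepsilon^{-1}$. It is at most $M^{O(1)}\varepsilon^{-\alpha}$ for every fixed $\alpha>0$. At accuracy $\varepsilon=M^{-j}$ with $j\ge2$ fixed, it is $M^{O(\ln^2j)}$, against $M^{\Theta(j)}$ for potential reduction. Taking $\nu$ of order $\ln\ln M$ lowers the memory to $M^{1+o(1)}\ln^2(M/\varepsilon)$, and $N$ remains quasi-polynomial.

Theorem 1 gives the same bounds for Lipschitz convex minimization. Hence the lower bound of [3] does not extend from feasibility to minimization with a fixed subgradient oracle.

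The idea is as follows. Suppose we have a badly conditioned matrix describing a level set of the objective. We improve it by adding outer products of subgradients taken at random offsets from a few stored points, with the offsets shaped by the matrix itself. These subgradients can be recomputed and need not be stored.

The difficulty is to choose points whose neighborhoods reveal many independent subgradients. Section 3 shows that the minimizer of a randomly tilted average of randomly shifted copies of the function has this property.

One layer of stored points reduces the *logarithm* of the condition number by a constant factor. So $O(h)$ layers suffice, and each multiplies the cost of recomputation by a polynomial. The points are found by solving convex problems to half as many digits, which accounts for the second factor $h$ in (1.1).

Section 2 collects standard tools, Section 4 gives the algorithm, and Section 5 applies it to $(\mathcal P)$.

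## 2. Implicit matrices and level sets.

Sections 2–4 concern the minimization of a single convex function. Norms are Euclidean unless marked, and $\mathbb B$ is the unit ball.

**2.1. Oracle and precision.** Let $D$ be a power of two that exceeds a sufficiently large absolute constant $D_0$. Let $d,\ell,\nu\le D$ be positive integers, and put
$$b=\ell\log_2D,\qquad \omega=D^{-\ell-10},\qquad \zeta=D^{-c_0\ell},$$
where $c_0$ is a sufficiently large absolute constant.

Let $X\subset\mathbb R^d$ be an explicit ball or simplex with $D^{-2}\mathbb B\subseteq X\subseteq\mathbb B$. Let $\varphi$ be convex and $1$-Lipschitz on $X$, with $|\varphi(0)|\le1$ and minimum $\varphi^*$. A *$\zeta$-oracle* is a fixed map that assigns to each $y\in X$ an affine function $\psi_y$, with slope of norm at most $1$, such that
$$\psi_y\le\varphi\ \text{ on }X,\qquad \psi_y(y)\ge\varphi(y)-\zeta .$$

We round queries and answers to $O(b)$ bits, lowering the constant term of $\psi_y$ so that it remains a minorant. This changes $\zeta$ by a constant factor. Real random variables are also read to $O(b)$ bits.

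All vectors and matrices below have norm $D^{O(\ell)}$, as do the inverses we take. We call an error *negligible* if it is at most $\zeta D^{O(\ell)}$, where the implied constant is absolute and independent of $c_0$. By the choice of $c_0$, all negligible errors are below $\zeta^{1/2}$.

**2.2. Linear algebra in linear memory.** A matrix is *implicit* if a subroutine returns any requested entry, always with the same value. The next lemma combines Le Verrier's method (see [7]) with Chinese remaindering. Faster linear-space solvers are given in [15].

LEMMA 1. *Consider implicit matrices with at most $d$ rows and columns and $O(b)$-bit dyadic entries. Let a matrix be obtained from them by a fixed number of sums, products, inversions and Cholesky factorizations, where each matrix inverted or factored, and its inverse, has norm $2^{O(b)}$. Then any entry of the result can be computed to within $2^{-O(b)}$ with $D^{O(1)}$ operations and subroutine calls, using $O(db)$ bits in addition to those of the subroutines.*

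*Proof.* Entries of an inverse are ratios of minors, and entries of a Cholesky factor are ratios of minors and their square roots. So it suffices to compute the determinant of an implicit integer matrix $A$. This determinant has $O(db)$ bits.

Modulo a prime larger than $d$, compute $\operatorname{tr}A^k$ for $k\le d$ by repeatedly multiplying each unit vector by $A$. Newton's identities then give $\det A$ modulo that prime. This needs $O(d)$ residues at a time. Combine the results for $O(db)$ primes, one prime after another. □

**2.3. The gauge of a level set.** Let $L_s=\{y\in X\mid\varphi(y)\le s\}$. Call the pair $(s,c)$ *admissible* if $c+\omega\mathbb B\subseteq L_s$ and $\varphi(c)\le s-\omega$. Its *gauge* is
$$\gamma(y)=\min\{t\ge0\mid y\in t(L_s-c)\}.$$

LEMMA 2. *For admissible $(s,c)$, a deterministic routine with $O(b)$ oracle calls returns, for each $y\ne0$, a vector $a(y)$ with $O(b)$-bit entries such that*
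$$a(y)^Ty'\le\gamma(y')\ \text{ for all }y',\qquad a(y)^Ty\ge(1-\zeta')\gamma(y),\tag{2.1}$$
*where $\zeta'$ is negligible. Up to a negligible error on $X$, the affine function $\chi(y')=1-a(y)^T(y'-c)$ is either nonnegative on $X$, or equal to $(s-\psi)/(s-\psi(c))$ for one of the oracle's answers $\psi$.*

*Proof.* Let $\|y\|=1$, and let $t_1$ be the largest $t$ with $c+ty\in X$. Call $t$ *low* if $\psi_{c+ty}(c+ty)\le s$, and *high* otherwise. The value $t=\omega$ is low. If $t$ is low, then $\varphi(c+ty)\le s+O(\zeta)$, so convexity gives $\gamma(y)\le(1+O(\zeta/\omega))/t$.

If $t_1$ is low, take an affine $\chi\ge0$ on $X$ with $\chi(c)=1$ and $\chi(c+t_1y)=0$. Otherwise, bisection finds a low $t_-$ and a high $t_+$ with $\omega\le t_-<t_+\le t_-+\zeta$. In that case take $\chi=(s-\psi)/(s-\psi(c))$, where $\psi$ is the answer at $t_+$.

Write $\chi(y')=1-a^T(y'-c)$. Since $\chi\ge0$ on $L_s$, the first inequality in (2.1) holds. Since $\chi\le0$ at $t_1$ or $t_+$, so does the second. Finally, round $(1-\zeta)a$ to within $\zeta/2$. This preserves the first inequality because $L_s-c\subseteq2\mathbb B$. □

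We put $a(0)=0$. Since $\gamma(y)\le\|y\|/\omega$, a negligible error in $y$ causes only a negligible error in the second inequality of (2.1).

**2.4. Rounding a level set.** For positive definite $A$, let $\mathcal E(A)=\{y\mid y^TAy\le1\}$. We call $A$ a *$Q$-rounding* of $L_s$ at $c$ if
$$c+\mathcal E(A)\subseteq L_s\subseteq c+Q\,\mathcal E(A).$$
By *$A$-coordinates* we mean those in which $c$ is the origin and $\mathcal E(A)=\mathbb B$, obtained from the Cholesky factor of $A$. The slopes $a(y)$ transform as linear forms.

We use two published results.

(i) If a convex body $L\subset\mathbb R^d$ has centroid $\mu$ and covariance matrix $\Sigma$, then $\mu+\Sigma^{1/2}\mathbb B\subseteq L\subseteq\mu+(d+1)\Sigma^{1/2}\mathbb B$ [12].

(ii) If $\mathbb B\subseteq L\subseteq Q\mathbb B$, a random walk on a cubic grid produces a point within total variation distance $\theta$ of the uniform distribution on $L$. The walk takes $(dQ/\theta)^{O(1)}$ steps, stores only its position and a counter, and evaluates the gauge $\gamma$ of $L$ to within $(\theta/dQ)^{O(1)}$. This is the sampler of [1], applied to the log-concave function $\exp(-(d/\theta)\max\{0,\gamma-1\})$.

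LEMMA 3. *Let $(s,c)$ be admissible, and let $A$ be an implicit $Q$-rounding of $L_s$ at $c$, where $Q\le D^{\ell+13}$. With probability at least $1-D^{-6}$, we obtain a point $\bar c$ and an implicit $D^2$-rounding $\bar A$ of $L_s$ at $\bar c$. Computing $\bar c$, or an entry of $\bar A$, takes $(DQ)^{O(1)}$ operations, oracle calls and accesses to $A$, and $O(db)$ additional bits.*

*Proof.* Work in $A$-coordinates. By (i), $\Sigma\succeq(d+1)^{-2}I$. By (ii) and Hoeffding's inequality, $(DQ)^{O(1)}$ independent walks give estimates $\bar c$ of $\mu$ and $\hat\Sigma$ of $\Sigma$ with errors at most $D^{-3}$ in norm, with the stated probability. Then (i) shows that $4\hat\Sigma^{-1}$ is a $4(d+1)$-rounding at $\bar c$, with room for rounding errors. Let $\bar A$ be this matrix in the original coordinates.

An entry of $\hat\Sigma$ is recomputed by replaying the walks with the same part of the random string. Lemmas 1 and 2 give the bounds. □

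## 3. Many directions from one stored point.

This section contains the main argument. For a convex $1$-Lipschitz function $F$ on $\mathbb R^d$, let
$$\partial_rF(y)=\{a\mid F(y')\ge F(y)+a^T(y'-y)-r\ \text{ for all }y'\}.$$
This is a convex subset of $\mathbb B$, and
$$\partial_rF(y)\subseteq\partial_{r+2\|y-y'\|}F(y').\tag{3.1}$$

**3.1. Plain points.** In this subsection $F$ is also twice continuously differentiable. Fix $\rho>0$. Call $y$ *$r$-plain* if no projection of $\partial_rF(y)$ onto a two-dimensional coordinate plane contains a disc of radius $\rho$. At a plain point, one coordinate of a subgradient almost determines the others.

LEMMA 4. *If $y$ is $r$-plain, there is an index $j$ such that $\|a-a'\|_\infty\le2|a_j-a'_j|+9\rho$ for all $a,a'\in\partial_rF(y)$.*

*Proof.* Choose the coordinate $j$ in which $\partial_rF(y)$ has the largest range $W$, and let $k\neq j$. By Blaschke's theorem, a planar convex set that contains no disc of radius $\rho$ has width at most $3\rho$. So there is a unit vector $(\alpha,\alpha')$ with
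$$|\alpha(a_j-a'_j)+\alpha'(a_k-a'_k)|\le3\rho\quad\text{for all }a,a'\in\partial_rF(y).$$
If $|\alpha'|\ge1/2$, then $|a_k-a'_k|\le2|a_j-a'_j|+6\rho$. Otherwise $|\alpha|\ge\sqrt3/2$, and a pair with $a_j-a'_j=W$ gives $(\sqrt3-1)W/2\le3\rho$. Then $|a_k-a'_k|\le W\le9\rho$. □

The next lemma says that little curvature lies where a directional derivative is nearly constant, or at points that are not plain. Bounds on average curvature are used in a similar spirit in [14]. Part (b) rests on Aleksandrov's argument with the Monge–Ampère measure (see [10]).

LEMMA 5. *Let $\xi$ be uniform in a translate of $[0,1]^d$.*

(a) *For every vector $v$ and interval $Y$,*
$$\mathbf E\big[v^T\nabla^2F(\xi)v\ ;\ v^T\nabla F(\xi)\in Y\big]\le\|v\|_1|Y|.$$

(b) *If $1/r$ is an integer, then*
$$\mathbf E\big[\operatorname{tr}\nabla^2F(\xi)\ ;\ \xi\text{ is not }r\text{-plain}\big]\le460\,d^3r/\rho^4 .$$

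*Proof.* (a) On each line $y+tv$, the function $v^T\nabla F$ is nondecreasing in $t$, with derivative $v^T\nabla^2Fv$. The integral in $t$ over the indicated set is therefore at most $|Y|$. Arc length is $\|v\|\,dt$, and the projection of the unit cube along $v$ has area $\|v\|_1/\|v\|$. The claim follows from Fubini's theorem.

(b) Let $F_2$ be the restriction of $F$ to a plane parallel to a coordinate plane. Suppose that, at a point $y$ of this plane, the projection of $\partial_rF(y)$ contains the disc with center $a_0$ and radius $\rho$. Then
$$F_2(y+y')\ge F_2(y)+a_0^Ty'+\rho\|y'\|-r .$$
Hence, whenever $\|a-a_0\|\le\rho/2$, the function $F_2(y+y')-a^Ty'$ attains its minimum at some $\|y'\|\le2r/\rho$. So the integral of $\det\nabla^2F_2$ over the disc of radius $2r/\rho$ about $y$ is at least $\pi\rho^2/4$.

The integral of $\det\nabla^2F_2$ over the whole plane is at most $\pi$, the area of the unit disc. By Fubini's theorem and Markov's inequality, such points $y$ occupy area at most $16\pi r^2/\rho^4$. Summing over coordinate planes, the points of the cube that are not $r$-plain have volume at most $8\pi d^2r^2/\rho^4$.

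Now cut each segment of the cube parallel to $e_k$ into intervals of length $r$. The integral of $\partial_k^2F$ over an interval is at most $2$. If an interval contains a point that is not $r$-plain, then by (3.1) none of its points is $3r$-plain. The contribution of $\partial_k^2F$ is thus at most $(2/r)\cdot8\pi d^2(3r)^2/\rho^4$. Sum over $k$. □

**3.2. Mixed discriminants.** For symmetric $m\times m$ matrices, $\operatorname{md}(H_1,\dots,H_m)$ denotes the symmetric multilinear form with $\operatorname{md}(H,\dots,H)=\det H$. On positive semidefinite matrices it is nonnegative and monotone in each argument [2]. It vanishes if a matrix of rank $k$ occurs more than $k$ times.

Let $V_m$ be the volume of the unit ball of $\mathbb R^m$. If $\phi_1,\dots,\phi_m$ are convex $C^2$ functions whose gradients have norm at most $\Gamma$ on a ball $Z$, then
$$\int_Z\operatorname{md}(\nabla^2\phi_1,\dots,\nabla^2\phi_m)\le\frac1{m!}\int_Z\det\nabla^2\Big(\sum_i\phi_i\Big)\le\frac{(m\Gamma)^m}{m!}V_m\le(3\Gamma)^mV_m.\tag{3.2}$$
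The middle inequality holds because the second integral is the volume of the image of $Z$ under the gradient of $\sum_i\phi_i$.

**3.3. The tilted minimizer.** Put $n=D^{65}$. Let $R\ge D^{70}$ be an integer, and let $1\le m\le d$.

PROPOSITION 1. *Let $F:\mathbb R^d\to\mathbb R$ be convex and $1$-Lipschitz, with $F(0)=0$. Let $J$ be a $d\times m$ matrix with $\|J\|\le R$. Suppose that $F(Jz)\ge D^{-6}\|z\|$ for all $z$, and that $z\mapsto F(Jz+\xi)$ is $1$-Lipschitz for every $\xi$. Draw independently $\xi_1,\dots,\xi_n$ uniform in $[0,1]^d$ and $w$ uniform in $[-D^{-7},D^{-7}]^m$, and let*
$$\Phi(z)=\frac1n\sum_{i=1}^nF(Jz+\xi_i)+\frac{\|z\|^2}{2R^6}-w^Tz.\tag{3.3}$$
*Then the following holds with probability at least $0.9$. For every $\tilde z$ that minimizes $\Phi$ on $Z=D^7\mathbb B$ to within $R^{-200}$, and for all choices of*
$$a_{ij}^\pm\in\partial_{R^{-200}}F\big(J\tilde z+\xi_i\pm\tfrac14R^{-64}e_j\big),\qquad i\le n,\ j\le d,$$
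*the matrix $J^T\big(\sum_{i,j,\pm}a^\pm_{ij}(a^\pm_{ij})^T\big)J$ has at least $m/16$ eigenvalues not less than $R^{-26}$.*

*Proof.* We have $\Phi(0)\le\sqrt d$ and $\Phi(z)\ge\frac12D^{-6}\|z\|-\sqrt d$. So the global minimizer $z^*$ of $\Phi$ lies in the interior of $Z$, with room to spare.

Convolving $F$ with a narrow kernel, we may assume that $F$ is smooth. This preserves both Lipschitz conditions and the inclusion $z^*\in Z$, and raises the two tolerances to at most $3R^{-200}$.

Set
$$\theta=R^{-6},\qquad\rho=R^{-14},\qquad r=R^{-64},\qquad k=\lfloor m/8\rfloor .$$
"Plain" will mean $r$-plain. Define
$$\phi_i(z)=F(Jz+\xi_i)+\frac{\|z\|^2}{2R^6},\qquad H_i=\nabla^2\phi_i,\qquad u_i(z)=J^T\nabla F(Jz+\xi_i).$$
Then $\|u_i\|\le1$, and $\|\nabla\phi_i\|\le2$ on $Z$.

Call $z$ *bad* if there is a set $S$ of $k$ indices with the following property. For every $i$, either $Jz+\xi_i$ is not plain, or $u_i(z)$ lies within $\theta$ of $\operatorname{span}\{u_{i'}(z)\mid i'\in S\}$.

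*Part 1: $z^*$ is unlikely to be bad.* The minimizer satisfies $w=n^{-1}\sum_i\nabla\phi_i(z^*)$, and the density of $w$ is at most $D^{7m}/V_m$. By a change of variables,
$$\Pr[z^*\text{ is bad}]\le\frac{D^{7m}}{V_m}\ \mathbf E\int_Z\mathbf 1_{\rm bad}\,\det\Big(\frac1n\sum_iH_i\Big)\,dz .\tag{3.4}$$
The determinant is the average of $\operatorname{md}(H_{i_1},\dots,H_{i_m})$ over all tuples $(i_1,\dots,i_m)\in\{1,\dots,n\}^m$. We split the tuples into two classes.

The first class consists of the tuples in which more than $m/8$ entries repeat an earlier entry. They form a fraction at most $2^m(m/n)^{m/8}\le(2D^{-8})^m$ of all tuples. By (3.2) with $\Gamma=2$, they contribute at most $(12/D)^m$ to (3.4).

Fix a tuple of the second class and a set $S$ of $k$ indices. At most $m/4$ positions hold an index that occurs more than once. Hence some number $m'\ge5m/8$ of positions hold indices that occur exactly once and are not in $S$. Call these indices *free*.

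Fix $z$, and condition on all $\xi_i$ whose index is not free. This fixes the subspace $U=\operatorname{span}\{u_i(z)\mid i\in S\}$. For a free index $i$, let $\mathcal B_i$ be the event that $Jz+\xi_i$ is not plain or that $u_i(z)$ lies within $\theta$ of $U$. These events are independent, and all of them occur if $S$ witnesses that $z$ is bad.

Let $\bar H=\mathbf E[H_i;\mathcal B_i]$. For a unit vector $v\in\mathbb R^m$, apply Lemma 5 to the direction $Jv$, noting that $(Jv)^T\nabla F=v^Tu_i$. Taking $Y=[-1,1]$ gives
$$v^T\bar Hv\le R^{-6}+2\sqrt d\,R\le R^2.$$
If $v\perp U$, we may take $Y=[-\theta,\theta]$ at the plain points and use Lemma 5(b) at the others. This gives
$$v^T\bar Hv\le R^{-6}+2\sqrt d\,R\theta+460\,d^3R^2r/\rho^4\le R^{-4}.$$
Therefore $\bar H\preceq2R^2\Pi+2R^{-4}I$, where $\Pi$ is the orthogonal projection onto $U$.

By independence and multilinearity, taking the expectation over the free offsets replaces each free argument $H_i\mathbf 1_{\mathcal B_i}$ by $\bar H$. Substitute the bound on $\bar H$ and expand. Terms in which $\Pi$ occurs more than $k$ times vanish, and in the other terms we use $\Pi\preceq I$. Since $m'-k\ge m/2$, the expectation is at most
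$$4^{m'}R^{2k}R^{-4(m'-k)}\operatorname{md}(I,\dots,I,\text{ rest})\le(4R^{-7/4})^m\operatorname{md}(I,\dots,I,\text{ rest}),$$
where "rest" denotes the arguments $H_i$ that are not free.

Now $I$ is the Hessian of $\|z\|^2/2$. By (3.2), the last mixed discriminant has integral at most $(3D^7)^mV_m$ over $Z$. There are at most $n^{m/8}$ sets $S$. So the second class contributes at most
$$\big(12\,n^{1/8}D^{14}R^{-7/4}\big)^m\le1/R$$
to (3.4). Altogether, $\Pr[z^*\text{ is bad}]\le12/D+1/R\le0.1$.

*Part 2: the probes recover the gradients.* Suppose that $z^*$ is not bad. We can then select $k+1$ indices $i$, one at a time, such that $Jz^*+\xi_i$ is plain and $u_i(z^*)$ is at distance more than $\theta$ from the span of the vectors selected before it.

The matrix with these $k+1$ columns has singular values at most $\sqrt d$, and their product exceeds $\theta^{k+1}$. So at least $(k+1)/2\ge m/16$ of them are at least $\theta^2/\sqrt d$.

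By strong convexity, $\|\tilde z-z^*\|\le R^{-96}$, and hence $\|J(\tilde z-z^*)\|\le R^{-95}$. Fix a selected index $i$, let $y=Jz^*+\xi_i$, and take $j$ from Lemma 4. By (3.1), both vectors $a^\pm=a^\pm_{ij}$ lie in $\partial_rF(y)$. Adding the subgradient inequalities at $y$ and at each probe point gives
$$\pm\frac r4\big(a_j^\pm-\partial_jF(y)\big)\ge-3R^{-200}-2R^{-95}.$$
Thus $a_j^--\rho\le\partial_jF(y)\le a^+_j+\rho$. Some point $a$ of the segment $[a^-,a^+]$ therefore has $|a_j-\partial_jF(y)|\le\rho$. By Lemma 4, $\|a-\nabla F(y)\|_\infty\le11\rho$.

Replace each selected column $u_i(z^*)$ by the corresponding $J^Ta$. The matrix changes by at most $11dR\rho$ in norm. So at least $m/16$ singular values remain at least $R^{-12}/\sqrt d-11dR^{-13}\ge R^{-13}$. Since $aa^T\preceq a^+(a^+)^T+a^-(a^-)^T$, the proposition follows. □

## 4. Convex minimization with almost linear memory.

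**4.1. Adding one layer.** Let $(s,\bar c)$ be admissible, with gauge $\gamma$ and routine $a(\cdot)$ from Lemma 2. Let $\bar A$ be an implicit $D^2$-rounding of $L_s$ at $\bar c$, with $I\preceq\bar A\preceq\omega^{-2}I$.

Lemma 3 defines such a matrix in terms of an earlier rounding. Repeating that construction for every level set would give a very deep recursion. We therefore use $\bar A$ only as a temporary guide, in order to build a rounding that does not refer to it.

The procedure below takes an integer $u$ and an implicit matrix $A$ such that
$$\bar A\preceq A\preceq D^u\bar A,\qquad 70\cdot30^{\nu+1}\le u\le2\ell+20 .$$
It calls Algorithm $\mathcal A$ of Section 4.2 recursively.

**Procedure $\mathcal L(A,u)$:**

*Step 0 (Initialization).* Set $v=\lfloor u/30^{\nu+1}\rfloor$. For $j=1,\dots,\nu+1$, set
$$\kappa_j=D^{30^{j-1}v},\qquad m_j=\lceil d^{(j-1)/\nu}\rceil .$$
Set $t=\lceil128\,d^{1/\nu}\ln\kappa_{\nu+1}\rceil$ and $A^+=A$. Let $E$ be the inverse Cholesky factor of $A$, so that $EE^T=A^{-1}$. For $j=\nu,\dots,1$, perform *phase $j$*: repeat Steps 1–3 a total of $t$ times, with $R=\kappa_j$, $m=m_j$, and fresh randomness each time.

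*Step 1 (Subspace).* Draw $G$ uniform in $[-1,1]^{d\times m}$. In $\bar A$-coordinates, define
$$T=\frac Rd\,(A^++RI)^{-1}G .$$

*Step 2 (Point).* Form $\Phi$ as in (3.3), with $F(\xi)=\gamma(E\xi)$ and $J=E^{-1}T$. Apply Algorithm $\mathcal A$ with parameter $\lfloor\ell/2\rfloor$ to the function $z\mapsto\Phi(D^7z)/(3D^7)$ on the unit ball. Let $\tilde z$ be $D^7$ times the result. Store $y=T\tilde z$ in the original coordinates, to $O(b)$ bits.

*Step 3 (Update).* Add $R^{29}aa^T$ to $A^+$ for each of the $2dn$ vectors
$$a=a\big(y+E(\xi_i\pm\tfrac14R^{-64}e_{j'})\big),\qquad i\le n,\ j'\le d.$$

*Step 4 (Output).* After the last phase, return $A'=A^+/\kappa_1$ and $u'=u-v+1$. □

Only the points $y$ and their positions in the random string are stored. An entry of $A^+$ or $A'$ is recomputed by repeating Step 3 for all stored points, and this uses $A$ but not $\bar A$. By Lemmas 1 and 2, it takes $D^{O(1)}$ oracle calls and accesses to $A$, and $O(db)$ additional bits.

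The recursive call is legitimate. In $\bar A$-coordinates we have
$$D^{-2}\|y\|\le\gamma(y)\le\|y\|,\qquad\|E\|\le1,\qquad\|T\|\le1.\tag{4.1}$$
So $\Phi$ is $2$-Lipschitz on $Z$. The vectors $a(Tz+E\xi_i)$ supply an oracle for $\Phi$ with negligible error, and $\zeta^{1/2}\le D^{-c_0\lfloor\ell/2\rfloor}$. Moreover, $R^{200}\le D^{2u/9}\le D^{\lfloor\ell/2\rfloor-8}$. Hence a call that reaches accuracy $D^{-\lfloor\ell/2\rfloor}$ minimizes $\Phi$ on $Z$ to within $R^{-200}$.

LEMMA 6. *Suppose that each recursive call reaches accuracy $D^{-\lfloor\ell/2\rfloor}$ with probability at least $0.9$. Then $\bar A\preceq A'\preceq D^{u'}\bar A$ with probability at least $1-D^{-8}$.*

*Proof.* Work in $\bar A$-coordinates, so that $\bar A=I$ and every $a(y)$ has norm at most $1$. Since $\kappa_{\nu+1}\le D^{u/30}$, we always have
$$A^+\preceq(D^u+2dn\nu t\kappa_{\nu+1})I\preceq2D^uI.$$
This gives the upper bound on $A'$.

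Let $N(\kappa)$ be the number of eigenvalues of the current $A^+$ below $\kappa$. It never increases, and initially $N(\kappa_{\nu+1})\le d=m_{\nu+1}$. We show that if $N(\kappa_{j+1})\le m_{j+1}$ at the start of phase $j$, then $N(\kappa_j)<m_j$ at its end, with probability at least $1-D^{-9}$. Since $m_1=1$, the last phase then leaves $A^+\succeq\kappa_1I$, which is the lower bound on $A'$.

Fix a phase, put $\Lambda=R^{29}$, and consider the potential
$$\Psi=\ln\det(A^++\Lambda I)-\ln\det A^+=\ln\det\big(I+\Lambda(A^+)^{-1}\big).$$
It is nonnegative and does not increase when $A^+$ increases. Since $A^+\succeq I$ and $\kappa_{j+1}=R^{30}\ge d\Lambda$, at the start of the phase
$$\Psi\le m_{j+1}\ln(1+\Lambda)+1\le m_{j+1}\ln\kappa_{j+1}.\tag{4.2}$$
We claim that, whenever $N(R)\ge m$, one repetition of Steps 1–3 lowers $\Psi$ by at least $m/16$ with conditional probability at least $1/2$.

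First we check the hypotheses of Proposition 1. Let the columns of $V$ be $m$ orthonormal eigenvectors of $A^+$ with eigenvalues below $R$. Then $\sigma_{\min}(T)\ge\sigma_{\min}(V^TG)/(2d)$. The inner product of a column of $G$ with a fixed unit vector has density at most $\sqrt d/2$. So with probability at least $1-d^{3/2}D^{-2}\ge0.9$, each column of $V^TG$ is at distance at least $D^{-2}$ from the span of the others. In that case $\sigma_{\min}(T)\ge D^{-4}$, and (4.1) gives $F(Jz)=\gamma(Tz)\ge D^{-6}\|z\|$.

The two Lipschitz conditions also follow from (4.1). Finally, the definition of $T$ gives
$$J^TJ=T^TAT\preceq T^TA^+T\preceq RI.\tag{4.3}$$

By (2.1), the vectors $E^Ta$ from Step 3 are approximate subgradients of $F$ at the probe points, with negligible error, which is below $R^{-200}$. Let $C=\sum aa^T$ be the sum over Step 3. By Proposition 1, with total probability at least $0.7$, the matrix $T^TCT$ has $k'\ge m/16$ eigenvalues not less than $R^{-26}$.

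Write $C=W_0W_0^T$, and multiply $W_0$ by the $k'$ leading right singular vectors of $T^TW_0$. This gives a $d\times k'$ matrix $W$ with
$$WW^T\preceq C\preceq2dn\,I,\qquad W^TTT^TW\succeq R^{-26}I.$$
By (4.3), $TT^T\preceq R(A^+)^{-1}$, and hence $W^T(A^+)^{-1}W\succeq R^{-27}I$.

Adding $\Lambda WW^T$ to $A^+$ therefore raises $\ln\det A^+$ by at least $k'\ln R^2$. It raises $\ln\det(A^++\Lambda I)$ by at most $k'\ln(1+2dn)$. So $\Psi$ falls by at least $k'$, and adding the rest of $\Lambda C$ does not raise it. This proves the claim.

Since $m_{j+1}\le2d^{1/\nu}m_j$, inequality (4.2) allows at most $t/4$ such decreases. By Chernoff's bound, the probability that $N(R)\ge m$ still holds after $t$ repetitions is at most $\exp(-t/16)\le D^{-9}$. □

**4.2. Algorithm $\mathcal A$.** A *tower* is a matrix obtained from $\omega^{-2}I$ by repeated use of Procedure $\mathcal L$, and each use is a *layer*. A tower is stored as its points, together with the pair $(s,\bar c)$ for which it was built. The outer loop below is a method of centers.

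**Algorithm $\mathcal A(\varphi,\ell)$:**

*Step 0 (Initialization).* Set $s=\psi_0(0)+2$,  $c=0$, and $A=D^4I$.

*Step 1 (Rounding).* Apply Lemma 3 to $(s,c,A)$, obtaining $\bar c$ and $\bar A$. Set $\Delta=s-\psi_{\bar c}(\bar c)$.

*Step 2 (Stopping criterion).* If $\Delta\le D^{-\ell-3}$, report $\bar c$ and stop.

*Step 3 (New tower).* Set $A'=\omega^{-2}I$ and $u=2\ell+20$. While $u\ge70\cdot30^{\nu+1}$, replace $(A',u)$ by $\mathcal L(A',u)$. Then erase the previous tower.

*Step 4 (New level set).* Replace $s$ by $s-\Delta/2$, rounded to $O(b)$ bits. Set $c=\bar c$ and $A=9A'$, and go to Step 1. □

A run that exceeds the resource bounds derived below is stopped and returns $0$. Those bounds therefore hold for every run.

THEOREM 1. *Under the assumptions of Section 2.1, and with read-only access to a random string, Algorithm $\mathcal A$ finds with probability at least $0.9$ a point $\bar c\in X$ with $\varphi(\bar c)\le\varphi^*+D^{-\ell}$. It uses*
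$$D^{2^{O(\nu)}\ln^2(\ell+1)}\ \text{ oracle calls and operations},\qquad 2^{O(\nu)}d^{1+1/\nu}b^2\ \text{ bits of memory}.$$

*Proof.* We use induction on $\ell$. If $2\ell+20<70\cdot30^{\nu+1}$, no recursive call is made.

*Correctness.* Suppose that all uses of Lemmas 3 and 6 succeed, and let $\Gamma=s-\varphi^*$. We show that on each entry to Step 1:

- $(s,c)$ is admissible;
- $D^{-\ell-4}\le\Gamma\le3$;
- $A$ is a $Q$-rounding of $L_s$ at $c$, with $Q\le\min\{D^{\ell+13},D^{2^{O(\nu)}}\}$.

This holds initially, when $L_s=X$.

Let $y^*$ minimize $\varphi$. The set $L_s$ contains $y^*+(\Gamma/3)(X-y^*)$, and hence a ball of radius $\Gamma D^{-2}/3$. Since $\bar A$ is a $D^2$-rounding, it follows that
$$D^{-\ell-9}\mathbb B\subseteq\mathcal E(\bar A)\subseteq\mathbb B.\tag{4.4}$$
The point $\bar c-(y^*-\bar c)/D^2$ lies in $L_s$, so convexity gives
$$s-\varphi(\bar c)\ge\Gamma/(D^2+1).\tag{4.5}$$
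Thus $(s,\bar c)$ is admissible. Also $\Delta\ge s-\varphi(\bar c)$. If the algorithm stops, then (4.5) gives $\varphi(\bar c)-\varphi^*\le\Gamma\le(D^2+1)D^{-\ell-3}\le D^{-\ell}$.

Otherwise, (4.4) shows that the initial $A'$ satisfies $\bar A\preceq A'\preceq D^{2\ell+20}\bar A$. By Lemma 6, the final $A'$ is a $D^{2+u/2}$-rounding at $\bar c$, where $u\le2\ell+20$ and $u<70\cdot30^{\nu+1}$.

The new value $s'$ lies in the middle third of $[\varphi(\bar c),s]$. So $L_{s'}$ contains $\bar c+\frac13(L_s-\bar c)$, and $s'-\varphi(\bar c)\ge D^{-\ell-4}$. With (4.4), this restores all three conditions.

By (4.5), each pass through the loop lowers $\Gamma$ by at least $\Gamma/(3D^2+3)$. So there are at most $D^5$ passes. A tower has at most $3D$ layers. The total failure probability is at most $D^5(D^{-6}+3D\cdot D^{-8})\le0.1$.

*Time.* Each layer lowers $u$ by at least $u/(2\cdot30^{\nu+1})$. So a tower has at most $H=2^{O(\nu)}\ln(\ell+1)$ layers, and computing one of its entries costs $D^{O(H)}$. An entry of $\bar A$ costs $(DQ)^{O(1)}D^{O(H)}=D^{O(H)}$. The same bound holds for one oracle call of a recursive subproblem.

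There are $D^{O(1)}$ such subproblems. The total cost $T_\ell$ therefore satisfies
$$T_\ell\le D^{O(H)}\big(1+T_{\lfloor\ell/2\rfloor}\big),$$
which gives the stated bound.

*Memory.* A layer has $\nu t=2^{O(\nu)}d^{1/\nu}v\ln D$ points. The values $v$ sum to $O(\ell)$ over a tower. So a tower consists of $2^{O(\nu)}d^{1/\nu}b$ points, each of $O(db)$ bits, and each with a position in the random string of $2^{O(\nu)}b$ bits. At most two towers are kept at a time.

Computing an entry uses a stack of $O(H)$ frames of $O(db)$ bits. One recursive call is active at a time, and it has half the value of $\ell$. Summing over the recursion gives the stated bound. □

To obtain accuracy $\varepsilon$ in dimension $d$, take $D$ of order $d+\ln\varepsilon^{-1}$ and $\ell=1+\lceil\log_D\varepsilon^{-1}\rceil$. For $d\ge2$, Theorem 1 then gives (1.1) with $d$ in place of $M$. In particular, it applies to any fixed exact subgradient oracle on the unit ball.

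**4.3. A certificate in one running average.** To solve $(\mathcal P)$, we need a convex combination of oracle answers that certifies the optimal value. We obtain it by von Neumann's algorithm, which converges linearly on a well-rounded set (see [8]).

LEMMA 7. *After a run of Algorithm $\mathcal A$ in which all uses of Lemmas 3 and 6 succeed, we can generate oracle answers $\psi_i$ and weights $\beta_i>0$, one pair at a time and within the bounds of Theorem 1, such that*
$$\sum_i\beta_i\psi_i\Big/\sum_i\beta_i\ \ge\ \varphi^*-D^{-\ell}\quad\text{on }X.$$

*Proof.* Use the final $(s,\bar c)$ and work in $\bar A$-coordinates. Put $q=D^2$. Write
$$\chi_0(y)=(s-\psi_{\bar c}(y))/\Delta=1-a_0^Ty .$$
Since $\chi_0\ge0$ on $L_s\supseteq\mathbb B$, we have $\|a_0\|\le1$.

Start with $z=a_0$ and $\alpha_0=1$. While $\|z\|>\omega$, take $a_i=a(-z)$ and $\alpha_i=\|z\|/(2q)$, and replace $z$ by $z+\alpha_ia_i$. By (2.1) and (4.1), $\|a_i\|\le1$ and $a_i^Tz\le-0.9\|z\|/q$. Each step therefore multiplies $\|z\|$ by at most $1-1/(4q^2)$, rounding errors included. So the loop ends after $O(q^2b)$ steps, and $\sum_i\alpha_i\le2q+2$.

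Let $\chi_i(y)=1-a_i^Ty$. By (4.4), $\|y\|\le2/\omega$ on $X$. Up to a negligible error, on $X$ we have
$$\sum_i\alpha_i\chi_i(y)=\sum_i\alpha_i-z^Ty\le2q+4 .$$
Drop the terms that Lemma 2 describes as nonnegative on $X$. The others have the form $\beta_i(s-\psi_i)$, with $\beta_i=\alpha_i/(s-\psi_i(\bar c))$. Hence $\sum_i\beta_i(s-\psi_i)\le3q$ on $X$.

Since $\beta_0=1/\Delta\ge D^{\ell+3}$, the weighted average of the $\psi_i$ is at least $s-3qD^{-\ell-3}\ge\varphi^*-D^{-\ell}$. □

## 5. Solving $(\mathcal P)$ to a given relative accuracy.

**5.1. Reduction to Section 4.** Let $\sigma=\varepsilon/4$ and $P_\sigma=\{p\in P\mid p\ge\sigma e/M\}$. Since $g$ is concave and nonnegative,
$$(1-\sigma)\lambda^*\le\max_{P_\sigma}g\le\lambda^*.$$
For $p\in P_\sigma$ and $\eta\le1$, the answer of the block solvers satisfies
$$\|f(\hat x)\|_1\le(M/\sigma)\,p^Tf(\hat x)\le32M^2/\varepsilon .$$
This is why the width of the blocks plays no role.

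Put $d=M-1$, and for $y\in\mathbb R^d$ let $p(y)=e/M+(y_1,\dots,y_d,-\sum_iy_i)$. Define
$$X=\{y\mid p(y)\in P_\sigma\},\qquad \Gamma_0=32M^3/\varepsilon,\qquad\varphi(y)=-g(p(y))/\Gamma_0 .$$
Let $D$ be the least power of two exceeding $\max\{D_0,M,\ln\varepsilon^{-1}\}$. Let $\ell$ be the least integer with $D^\ell\ge256M^3/\varepsilon^2$. Then $\ell\le D$,  $b=O(\ln(M/\varepsilon))$, and $\ln(\ell+1)=O(h)$.

The simplex $X$ and the function $\varphi$ satisfy the assumptions of Section 2.1. One iteration at the price vector $p(y)$ returns the affine function
$$\psi_y(y')=-p(y')^Tf(\hat x)/\Gamma_0 .$$
This is a $\zeta$-oracle provided that $\eta\le D^{-c_0\ell}$. That condition holds when $\eta\le(\varepsilon/M)^c$ for a suitable absolute constant $c$.

**5.2. Overall complexity.** The coordinator runs Algorithm $\mathcal A$ and then the procedure of Lemma 7. It announces $\tau=0$ in all iterations except the following. Whenever Lemma 7 produces a pair $(\psi_i,\beta_i)$, the coordinator repeats the corresponding price vector and announces $\tau=\beta_i/\sum_{j\le i}\beta_j$.

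THEOREM 2. *Let $\varepsilon\in(0,1]$ and $1\le\nu\le M$. Suppose that the block solver is deterministic and has relative accuracy $\eta\le(\varepsilon/M)^c$, and that the coordinator has read-only access to a random string. With probability at least $0.9$, the above method finds an $\varepsilon$-approximate solution $x$ of $(\mathcal P)$ and a price vector $p$ with $g(p)\ge(1-\varepsilon)\lambda^*$. It stores one solution per block. Its number of iterations and the coordinator's total work are both at most*
$$(M+\ln\varepsilon^{-1})^{2^{O(\nu)}h^2},$$
*and the coordinator uses $2^{O(\nu)}M^{1+1/\nu}\ln^2(M/\varepsilon)$ bits of memory.*

*Proof.* The resource bounds follow from Theorem 1 and Lemma 7. For $p=p(\bar c)$ we have
$$g(p)\ge(1-\sigma)\lambda^*-\Gamma_0D^{-\ell}\ge(1-\varepsilon)\lambda^* .$$

The final $x$ is the $\beta$-weighted average of the block solutions selected in Lemma 7. By convexity, $f(x)\le\bar f$, where $\bar f$ is the same average of their resource vectors. Allowing for the rounding of the answers, Lemma 7 gives
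$$p^T\bar f\le\lambda^*+2\Gamma_0D^{-\ell}\le(1+\sigma)\lambda^*\quad\text{for all }p\in P_\sigma .$$
Take $p=(1-\sigma)e_m+\sigma e/M$ and use $\bar f\ge0$. This gives
$$f_m(x)\le\frac{1+\sigma}{1-\sigma}\,\lambda^*\le(1+\varepsilon)\lambda^*\quad\text{for every }m.\qquad\square$$

**5.3. Remarks.** The random string in Theorem 1 can be replaced by a stored seed of $O(db)$ bits, by Newman's argument [19]. After rounding, an oracle is a map between two sets of $2^{O(db)}$ elements, so there are $2^{2^{O(db)}}$ rounded oracles. Two functions that admit the same rounded oracle differ by a negligible amount. By Hoeffding's inequality and a union bound, some list of $2^{O(db)}$ strings has the property that, for every rounded oracle, at least $80\%$ of the list succeed. The seed selects a string from this list. The resulting algorithm is non-uniform, since the list is part of its program. It has success probability $0.8$ and accuracy $2D^{-\ell}$.

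The constants in our exponents are very large, and we do not claim that the method is practical. We have also not obtained a polynomial bound. It remains open whether $(M\ln\varepsilon^{-1})^{O(1)}$ iterations suffice with $M^{2-\Omega(1)}$ stored numbers. It is likewise open whether (1.1) can be achieved by a deterministic coordinator, or with block solvers whose relative accuracy is only $O(\varepsilon)$, as in [9].
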